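# Tight lower bounds on the conic size of sequential parametric convex approximations in truss design

Claude

*Autonomous unpublished manuscript*

**Abstract** The sequential parametric convex approximation method of Beck, Ben-Tal and Tetruashvili treats a truss with $n$ bars and $d$ displacement or stress constraints by conic quadratic subproblems with order $nd$ cones. We prove that, in the worst case, no exact reformulation reduces this order, even if linear constraints and auxiliary variables are free. For plane full ground structures in general position and an open set of bar-dependent stress bounds, the feasible set of one subproblem needs $\Theta(n^2/k^4)$ matrix inequalities of order at most $k$, for every $k$ from 2 up to a constant times $\sqrt n$. For displacement constraints whose bounds are kept as variables, the count $nd$ is asymptotically exact on these structures. A further bound covers all smooth semialgebraic convex estimates that are computed from the state and the constraint's own adjoint state. On a sufficiently braced structure with $M$ degrees of freedom, at a generic design, $d$ active constraints that are independent of each other and of the load need at least $d(M-1)/2$ cones.

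**Keywords** Successive convex approximations · Truss topology design · Conic quadratic representations · Semidefinite lifts · Lower bounds

## 1 Introduction

Consider a single-load truss topology design (TTD) problem with nonconvex constraints:

$$
(P)\qquad \min\Big\{\sum_{i=1}^n t_i \;:\; H_j(t):=|q_j^TA(t)^{-1}f|\le\beta_j\ \ (j=1,\dots,d),\quad t\in\Omega\Big\}.
$$

Here $t$ is the vector of bar volumes, $A(t)=\sum_i t_ib_ib_i^T$ is the $M\times M$ stiffness matrix, $f\ne0$ is the load, and

$$
\Omega=\{t: t_i\ge\epsilon\ (i=1,\dots,n),\ f^TA(t)^{-1}f\le\gamma\},\qquad \epsilon,\gamma>0 .
$$

A design is *interior* if it satisfies the inequalities defining $\Omega$ strictly. Coordinate vectors $q_j=e_j$ give displacement constraints, and the bar vectors $q_j=b_j$ give stress constraints. We put

$$
q_0=f,\qquad u_j(t)=A(t)^{-1}q_j,\qquad c_j(t)=q_j^Tu_j(t).
$$

Thus $u_0$ is the state and $u_j$ is the adjoint state of constraint $j$.

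The sequential parametric convex approximation (SPCA) method of Beck, Ben-Tal and Tetruashvili [4] works with a current design $\bar t$ at which all $H_j(\bar t)\neq0$. It replaces $H_j$ by the convex upper estimate

$$
F_j(t)=\frac{\lambda_j}{2}c_j(t)+\frac1{2\lambda_j}\big(c_0(t)+2f^Th_j+h_j^TA(t)h_j\big),\tag{1.1}
$$

where

$$
\theta_j=\frac{q_j^Tu_0(\bar t)}{c_j(\bar t)},\qquad \lambda_j=|\theta_j|,\qquad h_j=\theta_ju_j(\bar t)-u_0(\bar t).
$$

We assume $H_j(\bar t)\ne0$ whenever $F_j$ is used. The model in [4] allows both fixed and variable bounds, so we study two feasible sets:

$$
X_\beta=\{t\in\Omega:F_j(t)\le\beta_j\ \forall j\},\qquad
\hat X=\{(t,v):t\in\Omega,\ F_j(t)\le v_j\ \forall j\}.
$$

In [4, Sect. 4.4] each inequality $c_j(t)\le\tau_j$ is expressed by $n$ three-dimensional cones, following [5]. After the repeated copies of $c_0$ are merged, there are $n(d+1)$ cones. With stress constraints this is quadratic in the number of design variables. We ask whether a smaller formulation exists.

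A *representation* of a set $X$ is a description

$$
X=\{x:\ \exists y\ \ \mathcal A_i(x,y)\succeq0\ \text{ for all } i\}\tag{1.2}
$$

by finitely many affine symmetric matrix functions, called *blocks*, of orders $k_i$. Let $N_k(X)$ be the least number of blocks of order greater than one in a representation with all $k_i\le k$. Linear constraints and auxiliary variables are not counted. A three-dimensional Lorentz cone is a block of order 2, and a Lorentz cone of dimension $p\ge3$ can be represented by $p-2$ such blocks. Hence $N_2(X)$ is a lower bound on the total cone dimension of every conic quadratic formulation.

We obtain three results for the plane structures of Example 2.3, whose nodes are in general position.

i. *Stress constraints.* Take a full ground structure with $m\ge8(k+2)$ free nodes, a load parallel to no $b_j$, and an interior $\bar t$. Then $N_k(X_\beta)=\Theta(n^2/k^4)$ for a nonempty open set of bounds $\beta$ that are satisfied by $\bar t$. The implied constants are absolute.

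ii. *Displacement constraints.* Take a full ground structure, constrain all $d=M$ displacements, and let $f$ have at least three nonzero entries. Then $N_2(\hat X)=(1+o(1))\,nd$.

iii. *Other estimates.* On structures of bandwidth $4k+5$, at a generic interior design and with suitable stress bounds, $\Omega(n^2)$ blocks of order at most $k$ are needed for each fixed $k$. This holds for every estimate with Property B of Sect. 2. For the estimate (1.1), $3n$ blocks of order at most $16k+21$ suffice.

These statements concern exact representations. They do not bound running times or the size of approximate formulations. Fixed bounds are chosen separately for each constraint, as the model in [4] permits, and we make no claim for a single common bound.

The study of representations by small blocks rests on the factorization theorem of Gouveia, Parrilo and Thomas [12]. Fawzi [8], Averkov [3] and Saunderson [16] used it to show that certain sets have no such representation. Their obstructions do not apply here, because our sets are conic quadratic representable. Exponential lower bounds on the number of blocks are known for the cut polytope [10] and for approximations of the semidefinite cone [19]. Bounds for curved sets have also been derived from algebraic degree [11] and from the dimension of the set of extreme points [15]. For the sets considered here, we know of no earlier lower bound that grows faster than their dimension.

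The closest work in method is that of Scheiderer [17] and Fawzi [9], who expand sum-of-squares certificates locally to prove nonexistence of representations. Scheiderer [18] also decomposes tangent functions into weighted squares to construct conic quadratic representations. We use local expansions to count blocks. The second-order terms limit the number of constraints that one block can serve. The mechanical reason is that, on a well-braced structure, a few states are related only by the reciprocity law $q_l^Tu_j=q_j^Tu_l$. The third-order terms show that, on a full ground structure, each constraint needs almost one cone per bar.

Section 2 introduces the admissible estimates and ground structures. Section 3 analyzes an arbitrary representation near a point with several active constraints. The lower bounds are proved in Sect. 4. Section 5 gives matching formulations and derives statements i–iii.

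## 2 Estimates and braced ground structures

Throughout, $k\ge2$, and matrices carry the Frobenius norm. A statement holds for *generic* values of a variable if it holds outside the zero set of a nonzero polynomial.

### 2.1 The estimates

Our first lower bound applies to any estimate $G_j$ with the following property.

**Property B** *In a neighborhood of $\bar t$, the function $G_j$ is convex, semialgebraic and twice continuously differentiable, and $G_j\ge H_j$. Equality holds at every $t$ in this neighborhood with $u_0(t)=u_0(\bar t)$ and $u_j(t)=u_j(\bar t)$.*

**Example 2.1** Property A of [4] requires a parametric estimate to be exact at the design from which its parameter is computed. Suppose that the parameter for constraint $j$ depends on the design only through $u_0$ and $u_j$. Designs with the same two states then produce the same estimate, so the equality in Property B is automatic. In particular, $F_j$ has Property B. So does every convex semialgebraic $C^2$ function with $H_j\le G_j\le H_j+C(F_j-H_j)$ for some constant $C$.

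### 2.2 The ground structures

All ground structures are plane, with $m$ free nodes and $M=2m$. Two nodes are joined by at most one bar. If bar $i$ joins $p$ and $p'$, then

$$
b_i^Tu=\nu_i^T(u(p)-u(p')),
$$

where $\nu_i\ne0$ is parallel to the bar and $u(p)=0$ at fixed nodes. We use the notation $A(\delta)$ for all $\delta\in\mathbb R^n$, regardless of signs.

**Definition 2.2** A ground structure is *$r$-braced* if the following hold.

i. It has a *core* consisting of two fixed nodes and $4r$ free nodes, no three of them collinear. Every two core nodes, except the two fixed ones, are joined.

ii. The other free nodes can be listed after the core so that each is joined to earlier free nodes by $r+1$ disjoint pairs of bars, the two bars of each pair being nonparallel.

**Example 2.3** Take nodes $-1,0,1,\dots,m$, no three collinear, and fix the first two. Join two nodes, not both fixed, if their numbers differ by at most $\ell$. We call this the structure of *bandwidth* $\ell$. It is $r$-braced when $m\ge4r$ and $\ell\ge4r+1$, and then $2m\le n\le\ell m$. For $\ell=m+1$ we obtain the *full ground structure*, with $n=m(m+3)/2$.

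In these structures the matrices $b_ib_i^T$ are linearly independent. Indeed, a bar between two free nodes is the only bar that contributes to the corresponding off-diagonal block of $A$. At each free node there remain at most two bars, which lead to fixed nodes and are nonparallel.

Let $T\subseteq\mathbb R^n$ be a subspace. A subspace $\mathcal U\subseteq\mathbb R^M$ is *$T$-adjustable* if every symmetric matrix agrees on $\mathcal U$ with $A(\delta)$ for some $\delta\in T$. We omit $T$ when $T=\mathbb R^n$. The property passes to subspaces of $\mathcal U$.

If the $r$ columns of $U$ form a basis of $\mathcal U$, the matrices $BU$ with $B$ symmetric form a space of dimension

$$
\varrho=rM-\binom r2 .
$$

Therefore $\mathcal U$ is $T$-adjustable if and only if the map $R_U:\delta\mapsto A(\delta)U$ attains its largest possible rank $\varrho$ on $T$. This persists under small perturbations of $\mathcal U$ and $T$ that keep their dimensions.

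Call $U\in\mathbb R^{M\times r}$ *good* if it has rank $r$, its range is adjustable, and its range equals $\ker A(\delta)$ for some $\delta$. The next two lemmas adapt perturbation and node-addition arguments used for stress matrices in rigidity theory [2,7].

**Lemma 2.4** *Let $U\in\mathbb R^{M\times r}$ be good.*

i. *A generic $M\times r$ matrix is good.*

ii. *Let $Q\in\mathbb R^{M\times r}$ be such that $Q^TU$ is invertible, and let $C$ be symmetric and invertible of order $r$. Then there is $t\in\mathbb R^n$ such that $A(t)$ is invertible and $A(t)^{-1}Q=U(Q^TU)^{-1}C$.*

*Proof* Let $\ker A(\delta)$ be the range of $U$.

i. Fix a nonzero minor of order $\varrho$ of $R_U$. By Cramer's rule, $\delta$ extends to a rational function $U'\mapsto\delta(U')\in\ker R_{U'}$ that is defined at $U$. The minor is nonzero for generic $U'$. The inequality $\operatorname{rank}A(\delta(U'))\ge M-r$ holds at $U$, and hence generically. A matrix $U'$ of rank $r$ with these two properties is good.

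ii. Replace $U$ by $U(Q^TU)^{-1}C$, so that $Q^TU=C$. The symmetric matrix $QC^{-1}Q^T$ maps $U$ to $Q$. Hence $A(t^0)U=Q$ for some $t^0$, and $A(t^0+\sigma\delta)U=Q$ for all $\sigma$. Complete $U$ to an invertible matrix $(U,U')$. The matrix $A(t^0+\sigma\delta)$ is congruent to

$$
\begin{pmatrix}C&*\\ *&*+\sigma\,U'^TA(\delta)U'\end{pmatrix},
$$

where the starred blocks do not depend on $\sigma$. Since $C$ and $U'^TA(\delta)U'$ are invertible, this matrix is invertible for large $\sigma$. □

**Lemma 2.5** *Suppose that a ground structure has a good matrix with $r$ columns. Attach a new free node by $r+1$ disjoint pairs of nonparallel bars, of which the first $r$ pairs end at free nodes. Then the new structure also has a good matrix with $r$ columns.*

*Proof* Write $U(p)$ for the $2\times r$ block of $U$ at node $p$. Let $p$ be the new node and $p_i$ the other end of new bar $i$. Extend a matrix $U$ on the old structure to a matrix $U^+$ by requiring $\nu_i^T(U^+(p)-U(p_i))=0$ for the two bars of the last pair.

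For generic $U$, the $2r$ matrices

$$
\nu_i\nu_i^T(U^+(p)-U(p_i))\tag{2.1}
$$

belonging to the first $r$ pairs span $\mathbb R^{2\times r}$. It suffices to check this for one $U$. Take $U$ equal to zero at the ends of the last pair, and take $\nu_i^TU(p_i)=e_a^T$ for both bars of pair $a$.

By Lemma 2.4 we can choose a good $U$ for which the matrices (2.1) span. Old bars exert no force on $p$, so $\operatorname{rank}R_{U^+}\ge\operatorname{rank}R_U+2r$. Thus the range of $U^+$ is adjustable.

Let $\ker A(\delta)$ be the range of $U$. Extend $\delta$ to $\delta^+$ by 1 on the last pair and by 0 on the other new bars. Then $A(\delta^+)U^+=0$. Conversely, let $A(\delta^+)z=0$. The equations at $p$ give $b_i^Tz=0$ for the last pair. The remaining equations then put the old part of $z$ in the range of $U$. Hence $z$ lies in the range of $U^+$. □

**Proposition 2.6** *For an $r$-braced ground structure, a generic $M\times r$ matrix is good.*

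*Proof* Adding bars preserves goodness. By Lemmas 2.4 and 2.5, it suffices to find one good matrix for the core.

First keep only the two fixed nodes and two free nodes of the core. Let $b$ be the vector of the bar joining the free nodes. Let $A_0$ be the sum of $b_ib_i^T$ over the other four bars, whose vectors form a basis of $\mathbb R^4$. Put $u=A_0^{-1}b$. The kernel of $A_0-bb^T/(b^Tu)$ is $\mathbb Ru$. Moreover, $b=\sum_i(b_i^Tu)b_i$, and all four coefficients are nonzero because no three nodes are collinear. So $R_u$ is onto, and $u$ is good. By two applications of Lemma 2.5, there is a good vector for any four free core nodes together with the two fixed nodes.

Now split the free core nodes into classes $\mathcal C_1,\dots,\mathcal C_r$ of size four. Choose generic vectors $y_p\in\mathbb R^2$. Let $z_a$ equal $y_p$ at each $p\in\mathcal C_a$ and vanish elsewhere, and put $U=(z_1,\dots,z_r)$. Each $z_a$ is good for the substructure on $\mathcal C_a$ and the fixed nodes. Adding the corresponding vectors $\delta$ gives a block diagonal matrix $A(\delta)$ whose kernel is the range of $U$.

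It remains to show that the cokernel of $R_U$ has dimension at most $\binom r2$. It consists of the solutions $(w_1,\dots,w_r)$ of

$$
\sum_{a=1}^r(b_i^Tz_a)(b_i^Tw_a)=0\quad\text{for all bars } i.
$$

The bars of substructure $a$ force $w_a=0$ on $\mathcal C_a$. Fix $a<a'$. Put $x_p=w_{a'}(p)$ for $p\in\mathcal C_a$ and $x_{p'}=-w_a(p')$ for $p'\in\mathcal C_{a'}$. The bar $pp'$, with direction $\nu$, gives

$$
(\nu^Ty_p)(\nu^Tx_{p'})=(\nu^Ty_{p'})(\nu^Tx_p).\tag{2.2}
$$

We claim that for generic $y$ the solution space of these 16 equations has dimension at most one. Again one choice of $y$ suffices. Label the nodes $p_s,p'_s$ with $s$ modulo 4. Take $y_{p_s}\neq0$ perpendicular to the bar $p_sp'_s$, and $y_{p'_s}\ne0$ perpendicular to the bar $p'_sp_{s+1}$. No other factor $\nu^Ty$ in (2.2) vanishes.

These eight bars force $x_p=\kappa_py_p$ at all eight nodes, for some scalars $\kappa_p$. Each of the bars $p'_sp_{s+2}$ and $p'_sp_{s+3}$ forces equal scalars at its ends. These bars connect the eight nodes, which proves the claim. Summing over the pairs $a<a'$ completes the proof. □

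**Corollary 2.7** *Let the ground structure be $r$-braced, and let $Q$ have at most $r$ columns, linearly independent. For generic $t$, the range of $A(t)^{-1}Q$ is adjustable and no entry of $Q^TA(t)^{-1}Q$ is zero.*

*Proof* Complete $Q$ to $r$ independent columns, and choose a good $U$ with $Q^TU$ invertible. Apply Lemma 2.4 ii with a matrix $C$ that has no zero entry. Both conclusions hold at the resulting $t$. Each follows from the nonvanishing of rational functions of $t$, so both hold generically. □

## 3 Local analysis of conic representations

Let $X$ have a representation (1.2) with all $k_i\le k$. Suppose that, near a point $x^*$, it coincides with $\{x:g_j(x)\le0,\ j\in J\}$. We assume that the $g_j$ are convex, semialgebraic and $C^2$ near $x^*$, that they vanish at $x^*$, and that their gradients there are linearly independent. Let $\Gamma$ be the manifold of their common zeros in a small open ball around $x^*$.

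The following lemma is the factorization theorem of [12] with the factors chosen semialgebraically, as in [9].

**Lemma 3.1** *There are a dense open subset $\Gamma'\subseteq\Gamma$, which is a smooth manifold, and smooth maps $P_i,Z_{ij}$ from $\Gamma'$ to the symmetric matrices of order $k_i$, such that*

$$
\nabla g_j(s)^T(s-x)=\sum_i\|Z_{ij}(s)P_i(x)\|^2\qquad(x,s\in\Gamma',\ j\in J).\tag{3.1}
$$

*Proof* Fix $s\in\Gamma$. The left side of (3.1) is affine in $x$, vanishes at $s$, and is nonnegative on $X$ near $s$. By convexity it is nonnegative on all of $X$.

Let $\mathcal X$ be the set of pairs $(x,y)$ satisfying (1.2), and let $z^\circ$ lie in its relative interior. On the affine hull of $\mathcal X$, the range of each $\mathcal A_i$ is contained in that of $\mathcal A_i(z^\circ)$. Restricting the blocks to these ranges gives a strictly feasible description of $\mathcal X$ within its affine hull. Conic duality [5] now provides matrices $Y_{ij}(s)\succeq0$ with

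$$
\nabla g_j(s)^T(s-x)=\sum_i\operatorname{Tr}\big(Y_{ij}(s)\mathcal A_i(x,y)\big)\qquad\text{on }\mathcal X .
$$

We use two standard facts [6]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic manifold and finitely many semialgebraic maps on it are smooth on a dense open subset. Select $Y_{ij}(s)$ and a lift $y(x)$ semialgebraically, and put $Z_{ij}=Y_{ij}^{1/2}$ and $P_i(x)=\mathcal A_i(x,y(x))^{1/2}$. □

Fix $s\in\Gamma'$ and evaluate all maps at $s$. A prime denotes the derivative along a tangent vector $\eta\in T_s\Gamma$. Let $\Pi_i$ be the orthogonal projector onto $\ker P_i$, and put

$$
E_i(\eta)=\Pi_i\,P_i'[\eta]\,(I-\Pi_i).
$$

This matrix does not depend on $j$. Setting $x=s$ in (3.1) gives $Z_{ij}P_i=0$ throughout $\Gamma'$. Differentiating this identity, and using $Z_{ij}=Z_{ij}\Pi_i$ and $P_i=P_i(I-\Pi_i)$, we get

$$
Z_{ij}P_i'[\eta]=-Z_{ij}'[\eta]P_i=Z_{ij}E_i(\eta).\tag{3.2}
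$$

On $\Gamma$, the left side of (3.1) equals $g_j(x)-g_j(s)-\nabla g_j(s)^T(x-s)$. Its second-order expansion therefore gives

$$
\tfrac12\eta^T\nabla^2g_j(s)\eta=\sum_i\|Z_{ij}E_i(\eta)\|^2\qquad(\eta\in T_s\Gamma).\tag{3.3}
$$

For a vector $z$, let $W_i(z)$ be the span of the entries of $E_i(\cdot)z$, regarded as linear forms in $\eta$. Its dimension is at most $\dim\ker P_i$, and it is zero if $P_i=0$. Thus $\dim W_i(z)\le k_i-1$. In particular, linear constraints contribute nothing to (3.3).

The point $x^*$ need not belong to $\Gamma'$, but the following consequence of (3.3) holds there.

**Proposition 3.2** *Let $L$ be a subspace of $T_{x^*}\Gamma$. Let $V_j$ be the space of linear forms on $L$ that vanish on $\{\eta\in L:\eta^T\nabla^2g_j(x^*)\eta=0\}$. There are finitely many spaces $W_l$ of linear forms on $L$ such that*

$$
\dim W_l\le k-1,\qquad\sum_l\dim W_l\le\sum_i\lfloor k_i^2/4\rfloor,\qquad V_j=\sum_l(V_j\cap W_l)\quad(j\in J).
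$$

*Proof* For $s\in\Gamma'$, list the spaces $W_i(z)$, where $z$ runs through an orthonormal basis of the range of $P_i$. Block $i$ contributes a total dimension of at most $\operatorname{rank}P_i\cdot\dim\ker P_i\le\lfloor k_i^2/4\rfloor$. Formula (3.3) writes half the Hessian as the sum of the quadratic forms $\|Z_{ij}E_i(\eta)z\|^2$. Each of these is a sum of squares of elements of $W_i(z)$.

Pull all forms back to $L$ by the orthogonal projection $L\to T_s\Gamma$, and let $s\to x^*$. The quadratic forms are positive semidefinite and their sums converge, so they are bounded. Along a subsequence, the number and dimensions of the spaces are constant, the spaces converge to limits $W_l$, and the quadratic forms converge.

It follows that $\eta^T\nabla^2g_j(x^*)\eta$ is, on $L$, a sum of squares of linear forms, each of which belongs to some $W_l$. The linear forms in any such decomposition span $V_j$. □

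## 4 Lower bounds for the TTD subproblems

### 4.1 Changes of design that preserve the state

Fix a design $t>0$, a subspace $T\subseteq\mathbb R^n$, and a set $J$ of constraints such that no $q_j$ with $j\in J$ is a multiple of $f$. Write $u_j=u_j(t)$, and assume that

$$
\operatorname{span}\big(\{u_0\}\cup\{u_j:j\in I\}\big)\ \text{ is $T$-adjustable for all } I\subseteq J \text{ with } |I|\le k.\tag{4.1}
$$

Define

$$
L=\{\eta\in T:A(\eta)u_0=0\},\qquad K_j=\{\eta\in L:A(\eta)u_j=0\},
$$

and let $V_j$ be the space of linear forms on $L$ that vanish on $K_j$. Let $\hat u_j\neq0$ be the orthogonal projection of $u_j$ onto $u_0^\perp$, and put

$$
S_j=\{\hat u_jw^T+w\hat u_j^T:w\perp u_0\}.
$$

For a symmetric matrix $B$, let $\pi(B)$ be the form $\eta\mapsto\operatorname{Tr}(BA(\eta))$ on $L$. The space $V_j$ consists of the forms $\eta\mapsto w^TA(\eta)u_j$, so $\pi(S_j)=V_j$.

The next lemma restricts how a small space can meet the $V_j$. Families of subspaces with such a property are known in coding theory as subspace designs [13].

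**Lemma 4.1** *Assume (4.1). Let $W$ be a space of linear forms on $L$ with $\dim W\le k-1$.*

i. *The map $\pi$ is injective on the sum of any $k$ or fewer of the spaces $S_j$.*

ii. *The space $\tilde W=\sum_{j\in J}\{B\in S_j:\pi(B)\in W\}$ has dimension at most $\dim W$.*

iii. *The vectors $q_j$ with $V_j\cap W\ne\{0\}$ span a space of dimension at most $2k-1$.*

*Proof*

i. Let $B\in\sum_{j\in I}S_j$ with $|I|\le k$. By (4.1), some $A(\eta)$ with $\eta\in T$ agrees with $B$ on $u_0$ and on all $\hat u_j$, $j\in I$. Since $Bu_0=0$, we have $\eta\in L$. The form of $B$ gives $\pi(B)(\eta)=\operatorname{Tr}B^2$, so $\pi(B)=0$ only if $B=0$.

ii. Choose matrices $B_a\in S_{j_a}$ whose images form a basis of $\sum_j(V_j\cap W)$. There are at most $\dim W\le k-1$ of them. If $B\in S_j$ and $\pi(B)\in W$, then $\pi(B)=\pi(B')$ for a linear combination $B'$ of the $B_a$. The difference $B-B'$ involves at most $k$ indices, so $B=B'$ by part i. Hence the $B_a$ span $\tilde W$.

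iii. Each $B_a$ has rank at most two. So the ranges of all matrices in $\tilde W$ lie in one space of dimension at most $2k-2$. If $V_j\cap W\neq\{0\}$, then $\tilde W$ contains a nonzero element of $S_j$, and the range of this element contains $\hat u_j$. Adjoin $u_0$ to that space and multiply by $A(t)$. □

### 4.2 A bound for all estimates with Property B

**Theorem 4.2** *Let the ground structure be $(k+1)$-braced, and let $f,q_1,\dots,q_d$ be linearly independent. For generic $\bar t>0$ the following holds. Let $G_1,\dots,G_d$ be any functions with Property B, and let $X$ coincide near $\bar t$ with $\{t:G_j(t)\le H_j(\bar t)\ \forall j\}$. Then every representation of $X$ with all $k_i\le k$ satisfies*

$$
\sum_i\lfloor k_i^2/4\rfloor\ \ge\ d(M-1)-\binom d2\ \ge\ \frac{d(M-1)}2 .
$$

*Proof* By Corollary 2.7, for generic $\bar t$ all $H_j(\bar t)$ are nonzero and (4.1) holds with $T=\mathbb R^n$ and $J=\{1,\dots,d\}$. We evaluate everything at $\bar t$.

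The function $G_j-H_j$ has a local minimum at $\bar t$. Hence

$$
\nabla G_j^T\eta=\nabla H_j^T\eta=\pm u_j^TA(\eta)u_0,\qquad\nabla^2G_j\succeq\nabla^2H_j .
$$

The map $\eta\mapsto A(\eta)u_0$ is onto and the $u_j$ are independent, so these gradients are independent. They vanish on $L$. Thus Sect. 3 applies with $x^*=\bar t$ and $g_j=G_j-H_j(\bar t)$, and $L\subseteq T_{\bar t}\Gamma$.

We claim that the zero set of $\eta^T\nabla^2G_j\eta$ in $L$ is $K_j$. For $\eta\in L$ and any $\eta'$, differentiation gives

$$
\eta^T\nabla^2H_j\,\eta'=\pm\,u_j^TA(\eta)A(\bar t)^{-1}A(\eta')u_0 .\tag{4.2}
$$

If $\eta\in K_j$, then $u_0$ and $u_j$ are constant along $\bar t+\sigma\eta$. By Property B so is $G_j$, and $\eta^T\nabla^2G_j\eta=0$.

Conversely, suppose that $\eta\in L$ and $\eta^T\nabla^2G_j\eta=0$. By (4.2), also $\eta^T\nabla^2H_j\eta=0$. The positive semidefinite matrices $\nabla^2G_j$ and $\nabla^2G_j-\nabla^2H_j$ therefore both annihilate $\eta$. So (4.2) vanishes for every $\eta'$, which forces $A(\eta)u_j=0$. This proves the claim.

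The spaces $V_j$ of Proposition 3.2 are thus those of Sect. 4.1. Since $\pi$ maps $S_j$ bijectively onto $V_j=\sum_l(V_j\cap W_l)$, we have $S_j\subseteq\sum_l\tilde W_l$. Lemma 4.1 ii yields

$$
\sum_i\lfloor k_i^2/4\rfloor\ge\sum_l\dim\tilde W_l\ge\dim(S_1+\dots+S_d).
$$

Take a basis of $u_0^\perp$ that begins with $\hat u_1,\dots,\hat u_d$. In this basis, the last space consists of the symmetric matrices of order $M-1$ whose trailing principal block of order $M-1-d$ is zero. Its dimension is $d(M-1)-\binom d2$. The final inequality follows from $d\le M-1$. □

The set $X$ in Theorem 4.2 may include any further constraints that are inactive at $\bar t$.

### 4.3 Stronger bounds for the SPCA estimate

Theorem 4.2 has the order $nd$ when $n=O(M)$. For denser structures we use the specific form (1.1). Let $\omega$ be the largest number of indices $j$ whose vectors $q_j$ lie in one subspace of dimension at most $2k-1$.

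**Proposition 4.3** *Assume that the $b_ib_i^T$ are linearly independent and that no $q_j$, $j\ge1$, is a multiple of $f$. Let $t^*$ be an interior design, and consider either of the following cases.*

(a) *$X=\hat X$, $J=\{1,\dots,d\}$ and $T=\mathbb R^n$.*

(b) *$X=X_\beta$ contains $t^*$, and $J=\{j:F_j(t^*)=\beta_j\}$. The gradients $\nabla F_j(t^*)$, $j\in J$, are independent, and $T$ is their orthogonal complement.*

*Suppose that (4.1) holds at $t^*$, and put $D=\dim T-2M+1$. Then*

$$
N_k(X)\ge\frac{|J|\,D}{\omega\binom k2}.\tag{4.3}
$$

*If $k=2$ and $f,q_j,q_l$ are linearly independent for all distinct $j,l\in J$, then*

$$
N_2(X)\ge|J|\,D-\binom{|J|}2.\tag{4.4}
$$

*Proof* Apply Sect. 3 with $g_j=F_j-v_j$ at $(t^*,F(t^*))$ in case (a), and with $g_j=F_j-\beta_j$ at $t^*$ in case (b). Identify the points of $\Gamma$ with their $t$-components. In both cases the tangent space at $t^*$ is $T$, and (3.1) reads

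$$
F_j(t)-F_j(s)-\nabla F_j(s)^T(t-s)=\sum_i\|Z_{ij}(s)P_i(t)\|^2 .\tag{4.5}
$$

Condition (4.1) persists when $t^*$ moves slightly in $\Gamma$, so we may assume $t^*\in\Gamma'$. Maps without an argument are evaluated at $t^*$.

By (1.1), $F_j$ is affine along $t^*+K_j$. Hence (3.3) shows that the entries of $Z_{ij}E_i(\cdot)$, restricted to $L$, belong to $V_j$. Say that block $i$ *serves* $j$ if these restrictions are not all zero. A block of order one serves no constraint.

*Each block serves at most $\omega$ constraints.* A vector space is not a finite union of proper subspaces. So there is one vector $z$ such that $Z_{ij}E_i(\cdot)z$ is nonzero on $L$ for every $j$ served by $i$. The restriction of $W_i(z)$ to $L$ then meets each of these $V_j$ nontrivially, and Lemma 4.1 iii applies.

*Each constraint is served by at least $D/\binom k2$ blocks.* Fix $\delta\in K_j$. Differentiate (4.5) with respect to $t$, at $t^*$ and in the direction $\delta$. Since $A(\delta)u_0=A(\delta)u_j=0$, the result is

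$$
\frac{\lambda_j}2u_j(s)^TA(\delta)u_j(s)+\frac1{2\lambda_j}u_0(s)^TA(\delta)u_0(s)
=2\sum_i\big\langle Z_{ij}(s)P_i,\ Z_{ij}(s)P_i'[\delta]\big\rangle .\tag{4.6}
$$

Take a curve $s=t^*+\sigma\eta+O(\sigma^2)$ in $\Gamma'$ with $\eta\in L$. Along it,

$$
u_0(s)=u_0+O(\sigma^2),\qquad u_j(s)=u_j+\sigma w(\eta)+O(\sigma^2),\qquad w(\eta)=-A(t^*)^{-1}A(\eta)u_j .
$$

We have $Z_{ij}P_i=0$, and also $Z_{ij}P_i'[\delta]=0$ by (3.2) and (3.3). Comparing the coefficients of $\sigma^2$ in (4.6) therefore gives

$$
\frac{\lambda_j}2w(\eta)^TA(\delta)w(\eta)=\sum_i\operatorname{Tr}\big(Z_{ij}'[\eta]\,\Delta_i(\delta)\,Z_{ij}'[\eta]\big),\tag{4.7}
$$

where $\Delta_i(\delta)=P_iP_i'[\delta]+P_i'[\delta]P_i$.

Regard both sides as quadratic forms in $\eta\in L$. By (4.1), $A(\eta)u_j$ runs through $u_0^\perp$, so $w(\eta)$ runs through $f^\perp$. Since $f^Tu_0>0$, we have $\mathbb R^M=f^\perp\oplus\mathbb Ru_0$. As $A(\delta)u_0=0$, the left side of (4.7) determines $A(\delta)$, and hence $\delta$. When $\delta$ varies, these quadratic forms thus fill a space of dimension $\dim K_j=D$.

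If $i$ does not serve $j$, then $Z_{ij}'[\eta]P_i=0$ on $L$ by (3.2), and its term in (4.7) vanishes. If $i$ serves $j$, then $Z_{ij}\ne0$ and $Z_{ij}\Delta_i(\delta)=0$. The symmetric matrix $\Delta_i(\delta)$ then has its range in a fixed space of dimension at most $k-1$. So the term of block $i$ stays in a space of quadratic forms of dimension at most $\binom k2$. This proves the second assertion. Counting the pairs $(i,j)$ in which $i$ serves $j$ gives (4.3).

Now let $k=2$. If $i$ serves $j$, then $P_i$ and $Z_{ij}$ have rank one. Hence $E_i(\eta)$ is a fixed matrix times a linear form $\xi_i(\eta)$, and $\xi_i|_L$ is a nonzero element of $V_j$. The matrix $\Delta_i(\delta)$ is a multiple of $P_i^2$. By (3.2), the term of block $i$ in (4.7) is a multiple of $\xi_i(\eta)^2$. Each $V_j$ therefore contains at least $D$ distinct lines $\mathbb R\,\xi_i|_L$.

For $j\ne l$, Lemma 4.1 i gives $V_j\cap V_l=\pi(S_j\cap S_l)$. Since $\hat u_j$ and $\hat u_l$ are independent, $S_j\cap S_l$ is spanned by $\hat u_j\hat u_l^T+\hat u_l\hat u_j^T$. So two of the spaces share at most one line, and (4.4) follows by inclusion–exclusion. □

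The case of variable bounds is now immediate.

**Theorem 4.4** *Let the ground structure be $(k+1)$-braced, with linearly independent $b_ib_i^T$, and let no $q_j$, $j\ge1$, be a multiple of $f$. Then*

$$
N_k(\hat X)\ge\frac{d\,(n-2M+1)}{\omega\binom k2}.
$$

*If in addition $f,q_j,q_l$ are linearly independent for all $1\le j<l\le d$, then*

$$
N_2(\hat X)\ge d\,(n-2M+1)-\binom d2 .
$$

*Proof* By Corollary 2.7, condition (4.1) holds with $T=\mathbb R^n$ at a generic interior design. It then also holds with 2 in place of $k$. Apply Proposition 4.3(a). □

For fixed bounds we must make many constraints active without destroying (4.1).

**Theorem 4.5** *Consider the full ground structure of Example 2.3 with $m\ge8(k+2)$, and the stress constraints $q_j=b_j$, $j=1,\dots,n$. Let $f$ be parallel to no $b_j$. Let $\bar t$ be an interior design with all $H_j(\bar t)\ne0$. Then every neighborhood of $H(\bar t)=(H_1(\bar t),\dots,H_n(\bar t))$ contains a nonempty open set of vectors $\beta>H(\bar t)$ for which*

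$$
N_k(X_\beta)\ge\frac{n^2}{8k^4}.
$$

*Proof* Put $r=k+1$. For each set $I$ of at most $k$ bars, choose $Q_I\in\mathbb R^{M\times r}$ of rank $r$ whose range contains $f$ and all $b_j$, $j\in I$. By Proposition 2.6 there is a good $U$ for which every $Q_I^TU$ is invertible.

Consider the linear forms $\phi_j(\delta)=h_j^TA(\delta)h_j$ on

$$
K=\{\delta\in\ker R_U:A(\delta)u_0(\bar t)=0\}.
$$

For $\delta\in K$, the definition of $h_j$ gives

$$
\sum_{j=1}^n\delta_j\theta_j^{-2}\phi_j(\delta)=\big\|A(\bar t)^{-1/2}A(\delta)A(\bar t)^{-1/2}\big\|^2 .
$$

So the $\phi_j$ have no common zero in $K$ other than $0$. Moreover, $\dim K\ge n-(k+2)M\ge n/2$. We can therefore choose a set $J$ of $\lfloor n/2\rfloor$ bars whose forms $\phi_j$ are independent on $K$, and hence on $\ker R_U$.

For $I\subseteq J$ with $|I|\le k$, consider the linear map

$$
\delta\mapsto\Big(A(\delta)A(t)^{-1}Q_I,\ \big(\nabla F_j(t)^T\delta\big)_{j\in J}\Big).\tag{4.8}
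$$

Its coefficients are rational in $t$, and its rank is at most $\varrho+|J|$. By Lemma 2.4 ii there is $t\in\mathbb R^n$ for which $A(t)^{-1}Q_I$ has the same range as $U$. This remains true at $\sigma t$ for $\sigma>0$, while

$$
\nabla F_j(\sigma t)^T\delta\to\phi_j(\delta)/(2\lambda_j)\qquad(\sigma\to\infty).
$$

Thus (4.8) has rank $\varrho+|J|$ at $\sigma t$ for large $\sigma$. It follows that it has this rank at a generic $t^*$, for all $I$ simultaneously. At such a $t^*>0$ the gradients indexed by $J$ are independent, and (4.1) holds with $T$ equal to their orthogonal complement.

Since $H_j(\sigma\bar t)=H_j(\bar t)/\sigma$, there is a nonempty open set of such $t^*$, arbitrarily close to $\bar t$, that are interior and satisfy $H(t^*)>H(\bar t)$. Put $\beta_j=F_j(t^*)$ for $j\in J$, and take $\beta_j$ slightly larger than $F_j(t^*)$ otherwise. These vectors $\beta$ exceed $H(\bar t)$ and are close to it. They fill an open set, because $(F_j)_{j\in J}$ is a submersion.

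Now apply Proposition 4.3(b). As $m\ge32$, we have $2M\le n/4$, so $D\ge n/4+1$ and $|J|D\ge n^2/8$. The $b_jb_j^T$ are independent, so a space of dimension $2k-1$ contains at most $\binom{2k}2$ of the $b_j$. Hence $\omega\binom k2\le k^4$, and the bound follows. □

## 5 Matching formulations and examples

To represent $X_\beta$ or $\hat X$ it suffices, by (1.1), to represent the system $c_j(t)\le\tau_j$, $j=0,\dots,d$. The two constructions below apply known decompositions of semidefinite matrices: the arrow decomposition of Kočvara [14] and the chordal decomposition of [1]. They are small because many constraints share the same blocks.

**Proposition 5.1** *Consider the full ground structure, and let $2\le k\le m$. The sets $X_\beta$ and $\hat X$ satisfy $N_k=O(n^2/k^4)$ for stress constraints and $N_k=O(nM/k^3)$ for displacement constraints.*

*Proof* For $k<8$ use the $n(d+1)$ cones of [4]. Otherwise split the free nodes into $g=O(m/k)$ groups of at most $k/8$ nodes. For a pair $e$ of groups, let the columns of $I_e$ be the coordinate vectors of its at most $k/2$ degrees of freedom. Assign each bar to one pair that contains its free ends. Then $A(t)=\sum_eI_eA_e(t)I_e^T$, where $A_e(t)$ is linear in $t$ and positive semidefinite for $t>0$.

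Let $Q$ have at most $k/2$ columns. We claim that $Q^TA(t)^{-1}Q\preceq C$ if and only if there are matrices $\Sigma_e,C_e$ with

$$
\begin{pmatrix}A_e(t)&\Sigma_e\\ \Sigma_e^T&C_e\end{pmatrix}\succeq0\ \ \forall e,\qquad\sum_eI_e\Sigma_e=Q,\qquad\sum_eC_e\preceq C.\tag{5.1}
$$

For sufficiency, embed the blocks in a common matrix, add them, and take a Schur complement. For necessity, put $U_e=I_e^TA(t)^{-1}Q$, $\Sigma_e=A_e(t)U_e$ and $C_e=U_e^TA_e(t)U_e$.

System (5.1) has $O(g^2)$ blocks of order at most $k$. It handles all vectors $q_j=Qz_j$ at once, through the linear inequalities $z_j^TCz_j\le\tau_j$. We use one system with $Q=f$. For stress constraints we add one system for each $Q=I_e$, which gives $O(g^4)$ blocks. For displacement constraints we add one system for each group, which gives $O(g^3)$ blocks. □

**Proposition 5.2** *For the structure of bandwidth $\ell$, with $2\le\ell<m$ and stress constraints on all bars, the sets $X_\beta$ and $\hat X$ satisfy $N_{4\ell+1}\le3n$.*

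*Proof* Split the free nodes into $g$ consecutive groups of $\ell$ nodes, the last possibly smaller. Then $A(t)=(A_{aa'})$ is block tridiagonal. Introduce symmetric matrices $Y_a,Y'_a$ with $Y_1=0$ and $Y'_g=0$, and for $a<g$ impose

$$
\begin{pmatrix}A_{aa}-Y_a&A_{a,a+1}\\A_{a+1,a}&Y_{a+1}\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}Y'_a&A_{a,a+1}\\A_{a+1,a}&A_{a+1,a+1}-Y'_{a+1}\end{pmatrix}\succeq0.\tag{5.2}
$$

Each $b_j$ is supported on two consecutive groups $a,a+1$. Let $\tilde b_j$ be its restriction to them, and impose

$$
\begin{pmatrix}B_a&\tilde b_j\\ \tilde b_j^T&\tau_j\end{pmatrix}\succeq0,\qquad
B_a=\begin{pmatrix}A_{aa}-Y_a&A_{a,a+1}\\A_{a+1,a}&A_{a+1,a+1}-Y'_{a+1}\end{pmatrix}.\tag{5.3}
$$

Pad all these matrices with zeros. Add to (5.3) the first matrices of (5.2) with indices below $a$ and the second matrices with indices above $a$. The sum is $\begin{pmatrix}A(t)&b_j\\b_j^T&\tau_j\end{pmatrix}$, so $c_j(t)\le\tau_j$.

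Conversely, define

$$
Y_{a+1}=A_{a+1,a}(A_{aa}-Y_a)^{-1}A_{a,a+1},\qquad Y'_a=A_{a,a+1}(A_{a+1,a+1}-Y'_{a+1})^{-1}A_{a+1,a}.
$$

These recursions are block elimination in the positive definite matrix $A(t)$ from its two ends. Hence (5.2) holds, and $B_a$ is the Schur complement of $A(t)$ on groups $a,a+1$. Then (5.3) is equivalent to $c_j(t)\le\tau_j$.

Together with $n$ cones for $c_0$, we have used $2n+2(g-1)\le3n$ blocks. □

**Example 5.3** Consider stress constraints on the full ground structure. Under the assumptions of Theorem 4.5, and for the bounds $\beta$ that it provides, Proposition 5.1 gives

$$
N_k(X_\beta)=\Theta(n^2/k^4).
$$

In particular, $n^2/128\le N_2(X_\beta)\le n(n+1)$ in the case $k=2$. This is statement i of the introduction.

**Example 5.4** Consider all $d=M$ displacement constraints on the full ground structure with $m\ge12$. If $f$ has at least three nonzero entries, Theorem 4.4 gives

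$$
M(n-2M+1)-\binom M2\le N_2(\hat X)\le n(M+1).
$$

Since $M=O(\sqrt n)$, the ratio of the two sides tends to one. This is statement ii. Here $\omega\le2k-1$, so Theorem 4.4 and Proposition 5.1 also give $N_k(\hat X)=\Theta(nM/k^3)$ for $m\ge4(k+1)$.

**Example 5.5** Take bandwidth $\ell=4k+5<m$, stress constraints on all bars, and a generic interior design $\bar t$. Choose $M-1$ bars whose vectors form a basis together with $f$. Put $\beta_j=H_j(\bar t)$ for these bars, and $\beta_j>H_j(\bar t)$ for the others. By Theorem 4.2, every choice of estimates with Property B gives a feasible set with

$$
N_k\ge\binom M2\Big/\lfloor k^2/4\rfloor,\qquad\text{where } M\ge2n/\ell .
$$

For the estimates (1.1), Proposition 5.2 gives $N_{16k+21}\le3n$. This is statement iii.

**Example 5.6** The order $dM$ in Theorem 4.2 is attained for $k=2$, however large $n$ is. Let $\bar t$ be interior with all $H_j(\bar t)\neq0$. Write $\bar u_j=u_j(\bar t)$, and define the affine functions

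$$
\rho_j(t)=q_j-A(t)\bar u_j,\qquad a_j(t)=q_j^T\bar u_0+f^T\bar u_j-\bar u_j^TA(t)\bar u_0 .
$$

Expanding the product shows that $q_j^TA(t)^{-1}f=a_j(t)+\rho_j(t)^TA(t)^{-1}\rho_0(t)$. Let $\mu$ be the least eigenvalue of $\epsilon\sum_ib_ib_i^T$. Then

$$
G_j(t)=|a_j(t)|+\frac{\|\rho_j(t)\|^2+\|\rho_0(t)\|^2}{2\mu}
$$

is an upper estimate of $H_j$ on $\Omega$ and has Property B. The $d$ constraints $G_j\le\beta_j$ can be written with $(d+1)M$ cones, one for each squared coordinate.

**Remark 5.7** Theorem 4.2 fails if Property B is replaced by Property A of [4]. In (1.1), replace each of $c_0,\dots,c_d$ by the upper bound

$$
c_j(t)\le\sum_i\frac{\bar t_i^{\,2}(b_i^T\bar u_j)^2}{t_i},
$$

which results from freezing the bar forces in [4, (4.17)]. The new estimates still match the value and gradient of $H_j$ at $\bar t$. All of them can be written with the same $n$ cones $\sigma_it_i\ge1$. By Theorem 4.2, for large $n$ this saving in Example 5.5 is possible only because some estimate is no longer exact along changes of design that preserve both of its states.

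## References

1. Agler, J., Helton, J.W., McCullough, S., Rodman, L.: Positive semidefinite matrices with a given sparsity pattern. Linear Algebra Appl. **107** (1988)
2. Alfakih, A.Y., Taheri, N., Ye, Y.: On stress matrices of $(d+1)$-lateration frameworks in general position. Math. Program. **137** (2013)
3. Averkov, G.: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom. **3** (2019)
4. Beck, A., Ben-Tal, A., Tetruashvili, L.: A sequential parametric convex approximation method with applications to nonconvex truss topology design problems. J. Glob. Optim. **47**, 29–51 (2010)
5. Ben-Tal, A., Nemirovski, A.: Lectures on Modern Convex Optimization. SIAM (2001)
6. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
7. Connelly, R., Whiteley, W.: Global rigidity: the effect of coning. Discrete Comput. Geom. **43** (2010)
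8. Fawzi, H.: On representing the positive semidefinite cone using the second-order cone. Math. Program. **175** (2019)
9. Fawzi, H.: The set of separable states has no finite semidefinite representation except in dimension $3\times2$. Commun. Math. Phys. **386** (2021)
10. Fawzi, H., Parrilo, P.A.: Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. Preprint (2013)
11. Fawzi, H., Safey El Din, M.: A lower bound on the positive semidefinite rank of convex bodies. SIAM J. Appl. Algebra Geom. **2** (2018)
12. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38** (2013)
13. Guruswami, V., Kopparty, S.: Explicit subspace designs. Combinatorica **36** (2016)
14. Kočvara, M.: Decomposition of arrow type positive semidefinite matrices with application to topology optimization. Math. Program. **190** (2021)
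15. Li, G., Shu, K.: Bounds on the semidefinite programming complexity of the Euclidean ball. arXiv:2609.21089 (2026)
16. Saunderson, J.: Limitations on the expressive power of convex cones without long chains of faces. SIAM J. Optim. **30** (2020)
17. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2** (2018)
18. Scheiderer, C.: Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121 (2025)
19. Song, D., Parrilo, P.A.: On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. Math. Program. **198** (2023)
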